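# A Consistency Dichotomy for Adaptive Bayesian Quadrature with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** WSABI-L is an adaptive Bayesian quadrature method that models the square root of a nonnegative integrand by a Gaussian process. With a zero prior mean it falls outside the weak adaptivity theory of Kanagawa and Hennig, because its acquisition function gives no reward for visiting a region where the integrand is believed to vanish. We ask whether the kernel can supply the missing exploration. For the Matérn kernel of smoothness $\nu$ in dimension $d$, we prove that WSABI-L, started from a nonzero observation, is consistent for all integrands covered by the model if and only if $\nu+d/2$ is not an integer. The usual half-integer kernels therefore give a consistent method in even dimensions and an inconsistent one in odd dimensions. We also determine how much the method explores. Of the first $n$ evaluations, the number placed well inside a ball where the integrand vanishes has exact order $n^{\nu/(3\nu+d)}$ in the first case and is bounded in the second.

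## 1 Introduction

Computing the evidence of a Bayesian model requires an integral
$$\int_\Omega f(x)\pi(x)\,dx,$$
where $\pi$ is a known density and $f\ge0$ is a likelihood that is expensive to evaluate. Often $f$ is negligible outside a few modes. A good method should spend most of its evaluations on the modes it has found, while continuing to look for others.

Adaptive Bayesian quadrature (ABQ) approaches this task with a transformed Gaussian process (GP). The method WSABI-L of Gunter et al. [5] writes $f=\alpha+\frac12g^2$ and gives $g$ a centered GP prior. Its next evaluation maximizes $\pi^2m_n^2\sigma_n^2$, where $m_n$ and $\sigma_n^2$ are the posterior mean and variance of $g$.

Kanagawa and Hennig [7] proved that ABQ is consistent under *weak adaptivity*, which here means that $m_n^2$ stays bounded away from zero and infinity. They verified this for WSABI-L when the prior mean is large enough [7, Lemma 4.5]. For a zero prior mean they warned that the method may be inconsistent, since $m_n$ is small far from the data.

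However, the acquisition function also tends to zero on the known modes as these are resolved. Whether the method returns to an apparently empty region depends on which of two small quantities is larger. This leads to our question: *for which kernels does WSABI-L explore by itself, and how much?*

For Matérn kernels the answer depends on the integrality of $\nu+d/2$.

| | $\nu+d/2\notin\mathbb N$ | $\nu+d/2\in\mathbb N$ |
|---|---|---|
| Consistent for all $g\ge0$ in the RKHS | yes | no, even for $g\in C_c^\infty$ |
| Uniformly consistent over norm-bounded $g>0$ | yes | no |
| Points in the inner half of a ball where $g=0$ | $\asymp n^{\nu/(3\nu+d)}$ | $O(1)$ |

Throughout, the first observed value of $g$ is bounded away from zero.

Sec. 2 describes the method and bounds its acquisition function. Sec. 3 relates it to the precision operator $(1-\Delta)^{\nu+d/2}$ of the prior and proves our main estimate (Prop. 3.4). This bounds $m_n$ in an empty region by the maximal acquisition value, whatever the geometry of the design. Sec. 4 derives the exploration rate (Thm. 4.1), the dichotomy (Thm. 4.2) and error bounds (Thm. 4.3).

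**Related Work.** The closest work is [7], which covers several ABQ methods, including those of [2, 5], by extending the analysis of the P-greedy algorithm [11]. The recent survey [9] refers to [7] and to the greedy interpolation literature for further convergence results. The target-dependent rules in that literature [12, 16] use the true residual $g-m_n$ at unevaluated points, which WSABI-L cannot access. In Bayesian optimization, expected improvement with a fixed prior is consistent for every Matérn kernel [1, 15], but can fail for the Gaussian kernel [17]. We know of no earlier sequential design whose consistency depends on the integrality of the smoothness.

Matérn fields are Markov exactly when $\nu+d/2\in\mathbb N$; see [8]. The *antilocality* of non-integer powers of $1-\Delta$ is classical [10, 13]. Prop. 3.4 is related to the screening effect in kriging [14] and to the decay of Lagrange functions [6]. Those results require regularly spread points, which we cannot assume. Lemma 3.3 is a higher-order Caccioppoli inequality with a tail term of the kind used in [3].

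**Notation.** $\mathbb N=\{1,2,\dots\}$. Balls $B(x,\rho)$ are open, and $tB$ is the ball concentric with $B$ with $t$ times its radius. The unitary Fourier transform of $u$ is $\hat u$, and $\omega(\xi):=(1+|\xi|^2)^{1/2}$. We fix $\varphi\in C_c^\infty(B(0,1/4))$ with $\varphi\ge0$, $\varphi(0)>0$ and $\int\varphi=1$, and write $\varphi_{x,\rho}:=\rho^{-d}\varphi((\cdot-x)/\rho)$.

## 2 ABQ with the Square Transformation

We first define the method and then give two results that hold for every smoothness.

### 2.1 The Model and the Acquisition Function

**Assumption 1.** $\Omega\subset\mathbb R^d$ is the closure of a nonempty open set. The function $\pi:\Omega\to(0,\infty)$ is continuous, and $\pi(x)\le Ce^{-c|x|}$ for some $c,C>0$.

This includes compact domains, as in [7], and $\Omega=\mathbb R^d$ with Gaussian $\pi$, as in [5].

**Assumption 2.** The prior is $\mathcal{GP}(0,k)$, where $k$ is a Matérn kernel of smoothness $\nu>0$. We set $r:=\nu+d/2$.

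The amplitude of $k$ does not affect the method, and the length scale can be removed by dilating the coordinates. We may thus take the reproducing kernel Hilbert space (RKHS) to be $\mathcal H=H^r(\mathbb R^d)$, with
$$\langle u,v\rangle=\int\omega^{2r}\,\hat u\,\overline{\hat v}\,d\xi$$
and norm $\|\cdot\|$. The RKHS on $\Omega$ consists of the restrictions of these functions. With $\lambda:=\min(\nu,1)/2$ and $0<\rho\le1$, the Fourier representation gives
$$\|v\|_\infty\le C\|v\|,\qquad |v(x)-v(y)|\le C\|v\|\,|x-y|^\lambda,\qquad \|v((\cdot-x)/\rho)\|\le\rho^{-\nu}\|v\|. \tag{1}$$

The integrand is $f=\alpha+\frac12g^2$, where $\alpha\ge0$ is known and $g\in\mathcal H$ is nonnegative on $\Omega$. Observing $f$ is therefore equivalent to observing $g$.

Given $X_n=\{x_1,\dots,x_n\}$, the posterior mean $m_n$ is the orthogonal projection of $g$ onto $S_n:=\operatorname{span}\{k(\cdot,x_i):i\le n\}$. The posterior standard deviation is
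$$\sigma_n(x)=\operatorname{dist}(k(\cdot,x),S_n)=\sup\{|v(x)|:\|v\|\le1,\ v|_{X_n}=0\}. \tag{2}$$
Consequently,
$$\|m_n\|\le\|g\|,\qquad |g-m_n|\le\|g\|\,\sigma_n,\qquad \langle m_n,v\rangle=0\ \text{ whenever }v|_{X_n}=0. \tag{3}$$
From (1) and (2), with a dilate of $\varphi$ as test function for the lower bound,
$$c\min\{1,\operatorname{dist}(x,X_n)\}^\nu\le\sigma_n(x)\le C\operatorname{dist}(x,X_n)^\lambda. \tag{4}$$

Let $\tau_n:=\max_\Omega\pi|m_n|\sigma_n$ be the square root of the maximal acquisition value. As in [7], the maximization may be approximate.

**Assumption 3 (WSABI-L).** Distinct initial points $x_1,\dots,x_{n_0}\in\Omega$ and a constant $\gamma\in(0,1]$ are fixed. For $n\ge n_0$, the point $x_{n+1}\in\Omega$ is a function of the data observed so far and satisfies
$$\pi(x_{n+1})\,|m_n(x_{n+1})|\,\sigma_n(x_{n+1})\ge\gamma\tau_n. \tag{5}$$

If all observations of $g$ are zero, then (5) imposes no condition. We exclude this by working with the classes
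$$\mathcal G=\mathcal G(M,\delta):=\{g\in\mathcal H:\ g\ge0\text{ on }\Omega,\ \|g\|\le M,\ g(x_1)\ge\delta\},\qquad M,\delta>0.$$
Constants $c,C>0$ may depend on $d,\nu,\Omega,\pi,\gamma,M,\delta$, the initial points, and any fixed ball $B$ under discussion. Unless stated otherwise, they do not depend on $n$ or on $g\in\mathcal G$.

The quadrature estimate is $\int_\Omega(\alpha+\frac12m_n^2)\pi\,dx$. By (1) and (3), its error satisfies
$$E_n(g):=\frac12\Big|\int_\Omega(g^2-m_n^2)\pi\,dx\Big|\le C\int_\Omega\sigma_n\pi\,dx. \tag{6}$$
Assumptions 1–3 are in force from now on.

### 2.2 Bounding the Acquisition Function

The sequence $\tau_n$ need not be monotone, but its typical order is $n^{-\nu/d}$.

**Lemma 2.1 (proof in Appendix A.1).** *For $g\in\mathcal G$, we have $\tau_n\ge cn^{-\nu/d}$ for all $n$, and $\tau_n\to0$. For every $n\ge2n_0$ there is $j\in[n/2,n]$ with $\tau_j\le Cn^{-\nu/d}$.*

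**Lemma 2.2 (proof in Appendix A.2).** *Let $g\in\mathcal G$, and let $K$ be the closure of $\{x_1,x_2,\dots\}$. Then $m_n$ converges in $\mathcal H$ to a function $m_\infty$, which equals $g\mathbf 1_K$ on $\Omega$. If $\{x\in\Omega:g(x)>0\}$ is connected, then $E_n(g)\to0$.*

Thus the issue is whether the method crosses regions where $g$ is zero or very small.

## 3 Connections to Local and Antilocal Operators

Let $L:=(1-\Delta)^r$, so that $\langle u,\phi\rangle=\int u\,L\phi$ for $\phi\in C_c^\infty$. By (3), $Lm_n=0$ away from the design points. To work at small scales we also use, for $0<\rho\le1$,
$$L_\rho:=(\rho^2-\Delta)^r,\qquad \langle u,v\rangle_\rho:=\int(\rho^2+|\xi|^2)^r\,\hat u\,\overline{\hat v}\,d\xi.$$

The next two lemmas are known, and we prove them for completeness. Let $G_t$ be the kernel of the heat semigroup $e^{t\Delta}$, and define
$$J_\rho(y):=\frac1{\Gamma(-r)}\int_0^\infty e^{-\rho^2t}G_t(y)\,t^{-1-r}dt\quad(y\ne0),\qquad J:=J_1.$$
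This function is zero if $r\in\mathbb N$, since then $1/\Gamma(-r)=0$. Otherwise it has a strict constant sign.

**Lemma 3.1 (proof in Appendix B.1).** *We have $|J_\rho(y)|\le C|y|^{-d-2r}$. For $\phi\in C_c^\infty$, $L_\rho\phi=J_\rho*\phi$ outside the support of $\phi$. Moreover,*
$$|L\varphi_{x,\rho}(y)|\le C(\rho+|y-x|)^{-d-2r},\qquad\text{so}\qquad\int|L\varphi_{x,\rho}|\le C\rho^{-2r}. \tag{7}$$

**Lemma 3.2 (antilocality [10, 13]; proof in Appendix B.2).** *Let $r\notin\mathbb N$, and let $u\in\mathcal H\setminus\{0\}$ vanish on a ball $B$. Then $Lu$ is continuous on $B$ and is not identically zero there.*

We now study $m_n$ where the observations are zero. If $\phi$ is a cutoff supported in such a region, then $\phi m_n$ vanishes on $X_n$. Hence $\langle m_n,\phi m_n\rangle=0$, however the points are arranged. This identity is enough for a local energy estimate, which we state with a perturbation $w$. Set $\kappa:=0$ if $r\in\mathbb N$, and $\kappa:=1$ otherwise.

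**Lemma 3.3 (proof in Appendix B.3).** *Let $0<\rho\le1$ and $u,w\in\mathcal H$. Suppose that $\langle u+w,\phi u\rangle=0$ for all $\phi\in C_c^\infty(B(x,\rho))$, and define*
$$A:=\sup_{B(x,\rho)}|u|+\kappa\rho^{2r}\int_{|y-x|\ge\rho}\frac{|u(y)|}{|y-x|^{d+2r}}\,dy.$$
*Then there is $\eta\in C_c^\infty(B(x,\rho))$ with $\eta(x)=1$ and $\|\eta u\|\le C(\rho^{-\nu}A+\|w\|)$. The constant depends only on $d$ and $\nu$.*

To measure the size of $g$ on a ball, let $\|g\|_B:=\min\{\|w\|:w=g\text{ on }B\}$. Define the *exploration exponent*
$$\beta:=\begin{cases}0,&r\in\mathbb N,\\[1mm] \dfrac{\nu}{2r+\nu}=\dfrac{\nu}{3\nu+d},&r\notin\mathbb N.\end{cases}$$

**Proposition 3.4 (proof in Appendix B.4).** *Let $B\subset\Omega$ be a ball of radius at most $1$. For all $g\in\mathcal G$, $n\in\mathbb N$ and $x\in B$,*
$$|m_n(x)|\le C\big(\tau_n^{1-\beta}+\|g\|_B\big)\operatorname{dist}(x,\partial B)^{-\nu}.$$

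If $r\in\mathbb N$ and $g=0$ on $B$, this gives $|m_n|\le C\tau_n$ on $\frac12B$. A point of $\frac12B$ can then satisfy (5) only if its posterior variance exceeds a fixed constant, which happens a bounded number of times.

## 4 Consistency and Exploration Rates

### 4.1 How Much Does WSABI-L Explore?

**Theorem 4.1 (proof in Appendix C.1).** *Let $B\subset\Omega$ be a ball of radius at most $1$, and let $N_n$ be the number of points of $X_n$ in $\frac12B$.*

*(i) For all $g\in\mathcal G$ and $n\in\mathbb N$,*
$$N_n\le C\big(n^\beta+\|g\|_B^{d/\nu}\,n\big).$$

*(ii) Suppose that $r\notin\mathbb N$ and that $g\in\mathcal G$ vanishes on $B$. There are a ball $B^*\subset\frac12B$ and a constant $C^*$, depending on the run, such that for large $n$ every ball in $B^*$ of radius $C^*n^{-\beta/d}$ meets $X_n$. In particular,*
$$N_n\asymp n^{\nu/(3\nu+d)}\qquad(n\to\infty).$$

### 4.2 The Dichotomy

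**Theorem 4.2 (proof in Appendix C.2).** *The following are equivalent.*

*(a) $\nu+d/2\notin\mathbb N$.*

*(b) $E_n(g)\to0$ for every $g\in\mathcal H$ with $g\ge0$ on $\Omega$ and $g(x_1)>0$.*

*(c) $E_n\to0$ uniformly on each class $\mathcal G(M,\delta)$.*

*(d) $E_n\to0$ uniformly on the strictly positive members of each class $\mathcal G(M,\delta)$.*

*If (a) fails, then (b) fails for some $g\in C_c^\infty(\mathbb R^d)$.*

The failure occurs under every selection rule allowed by Assumption 3, including exact maximization. Changing the estimator cannot repair it, because the proof gives integrands with different integrals and identical data.

Statement (d) concerns the convention $\alpha<\inf f$ of [7]. On a connected domain, Lemma 2.2 gives convergence for each fixed $g>0$. For integer $r$, however, no evaluation budget depending only on $M$ and $\delta$ can guarantee a small error for all such $g$.

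In the consistent case, weak adaptivity would give the rate $O(n^{-\nu/d})$ [7, Cor. C.4]. WSABI-L does not attain this rate in general, although it does converge polynomially in the setting of [5].

**Theorem 4.3 (proof in Appendix C.3).** *Let $\nu+d/2\notin\mathbb N$.*

*(i) There is a nonnegative $g\in\mathcal H$ with $g(x_1)>0$ such that $\limsup_n n^pE_n(g)=\infty$ for every*
$$p>p_*:=\frac\nu d\cdot\frac{2\nu+d}{3\nu+d}.$$

*(ii) If $\Omega=\mathbb R^d$ and $\pi$ is a Gaussian density, then $\sup_{g\in\mathcal G}E_n(g)\le Cn^{-p}$ for some $p>0$.*

### 4.3 Discussions of the Dichotomy

**Finding a second mode.** Suppose that $g=0$ on $B$, and add a mode that is positive exactly on a small ball of radius $\rho$. The run is unchanged until a point falls in that ball. If its center is uniformly distributed in $\frac14B$, Thm. 4.1(i) bounds the probability of discovery within $n$ steps by $Cn^\beta\rho^d$.

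For integer $r$, even an infinite run therefore finds the mode with probability $O(\rho^d)$. For non-integer $r$, a fixed success probability requires at least of order $\rho^{-d(3+d/\nu)}$ evaluations. By Thm. 4.1(ii), this order suffices for every mode in $B^*$. A regular grid needs only order $\rho^{-d}$.

**Equivalent norms.** Let $r\in\mathbb N$, and replace $L$ by $L+(1-\Delta)^{1/2}$. The RKHS is unchanged and its norm is equivalent. By (2), $\sigma_n$ changes by bounded factors for any given design, so Lemma 2.1 still holds. The new operator is antilocal, because $L$ is local and the proof of Lemma 3.2 also works for the exponent $1/2$.

The proof of (a)$\Rightarrow$(c) thus applies, and WSABI-L becomes consistent. Consistency therefore cannot be decided by properties that are invariant under equivalent norms, such as the decay order of Kolmogorov widths.

## 5 Conclusion and Outlook

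WSABI-L with a centered Matérn prior is consistent on the whole model class exactly when the prior is not Markov. Under a non-Markov prior, the known modes keep the posterior mean in an empty region large enough to attract order $n^{\nu/(3\nu+d)}$ points. Under a Markov prior, only a bounded number of points are ever placed well inside such a region.

We have not determined the exact worst-case error exponent in the consistent case. The bounds in Thm. 4.3 do not match, and for bounded domains we prove uniform convergence without a rate. It would also be interesting to characterize consistency for general stationary kernels.

## A Appendices for Section 2

### A.1 Proof of Lemma 2.1

We use a counting version of known bounds on products of power functions [12, 16].

**Lemma A.1.** *Let $y_1,\dots,y_N$ lie in a unit cube. Suppose that each $k(\cdot,y_j)$ has distance at least $t>0$ from $\operatorname{span}\{k(\cdot,y_i):i<j\}$. Then $N\le Ct^{-d/\nu}$, where $C$ depends only on $d$ and $\nu$.*

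*Proof.* By [7, Prop. C.2], for each $j\ge1$ there is a $j$-dimensional subspace within distance $Cj^{-\nu/d}$ of every $k(\cdot,y)$ with $y$ in the cube. Hence the eigenvalues $\mu_1\ge\dots\ge\mu_N$ of the kernel matrix satisfy $\sum_{i>j}\mu_i\le CNj^{-2\nu/d}$. Taking $j=\lfloor i/2\rfloor$, and using the trace for $i=1$, gives $\mu_i\le CNi^{-1-2\nu/d}$.

The determinant is the product of the squared successive distances. Since $N!\ge(N/e)^N$,
$$t^{2N}\le(CN)^N(N!)^{-1-2\nu/d}\le(C'N^{-2\nu/d})^N.\qquad\square$$

*Proof of Lemma 2.1.* We have $m_n(x_1)\ge\delta$ and $\|m_n\|\le M$. By (1), there is a constant $\rho_0\in(0,1]$ such that
$$m_n\ge\delta/2\quad\text{on }B(x_1,\rho_0). \tag{8}$$
The set $\Omega\cap B(x_1,\rho_0)$ contains a fixed cube. By comparing volumes, some point of this cube has distance at least $cn^{-1/d}$ from $X_n$. Now (4) gives $\tau_n\ge cn^{-\nu/d}$.

If $j\ge n_0$ and $\tau_j\ge t$, then (5) and $|m_j|\le C$ imply $\pi(x_{j+1})\sigma_j(x_{j+1})\ge ct$. Tile $\mathbb R^d$ by unit cubes $Q$. Discarding points only increases the distances in Lemma A.1, so at most $C(t^{-1}\sup_{Q\cap\Omega}\pi)^{d/\nu}$ of these points $x_{j+1}$ lie in $Q$. Summing over $Q$ with Assumption 1 yields
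$$\#\{j\ge n_0:\tau_j\ge t\}\le Ct^{-d/\nu}.$$
Thus $\tau_n\to0$. The last assertion follows by taking $t=\min_{n/2\le j\le n}\tau_j$. $\square$

### A.2 Proof of Lemma 2.2

Projections onto increasing subspaces converge in $\mathcal H$, and hence uniformly. Interpolation and continuity give $m_\infty=g$ on $K$. For $x\in\Omega\setminus K$, (4) bounds $\sigma_n(x)$ away from zero, so $\tau_n\to0$ forces $m_\infty(x)=0$.

Within $\Omega$, the set $K\cap\{g>0\}=\{m_\infty>0\}$ is both open and closed in $\{g>0\}$, and it contains $x_1$. If $\{g>0\}$ is connected, it follows that $m_\infty=g$ on $\Omega$. Hence $E_n(g)\to0$. $\square$

## B Appendices for Section 3

### B.1 Proof of Lemma 3.1

The bound on $J_\rho$ follows from $e^{-\rho^2t}\le1$ and the substitution $t=|y|^2s$.

If $r\in\mathbb N$, then $L_\rho$ is a differential operator and the identity is immediate. Otherwise, for $a>0$,
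$$a^r=\frac1{\Gamma(-r)}\int_0^\infty\Big(e^{-ta}-\sum_{i=0}^{\lfloor r\rfloor}\frac{(-ta)^i}{i!}\Big)t^{-1-r}dt,$$
and the integral of the absolute value is $Ca^r$. Substitute $a=\rho^2+|\xi|^2$, multiply by $\hat\phi$, and invert the Fourier transform using Fubini's theorem. The polynomial terms are differential operators applied to $\phi$, so they vanish outside its support. The remaining term is $J_\rho*\phi$.

Finally, $\|L_\rho\varphi\|_\infty\le C\int\omega^{2r}|\hat\varphi|$. Together with the above, this gives $|L_\rho\varphi(y)|\le C(1+|y|)^{-d-2r}$. Then (7) follows from $L\varphi_{x,\rho}(y)=\rho^{-d-2r}(L_\rho\varphi)((y-x)/\rho)$. $\square$

### B.2 Proof of Lemma 3.2

We follow the heat semigroup argument of [4]. Let $U(t,x):=e^{-t}(G_t*u)(x)$. The function $u$ is bounded and vanishes on $B$. Hence $U$ and each of its derivatives are $O(e^{-t-c/t})$, locally uniformly in $x\in B$. By Lemma 3.1, $Lu$ agrees on $B$ with the smooth function
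$$J*u=\frac1{\Gamma(-r)}\int_0^\infty U(t,\cdot)\,t^{-1-r}dt.$$

Suppose that this vanishes on $B$. Apply $(\Delta-1)^i$, use $(\Delta-1)U=\partial_tU$, integrate by parts and substitute $s=1/t$. We obtain
$$\int_0^\infty U(1/s,x)\,s^{r-1}s^i\,ds=0\qquad(x\in B,\ i=0,1,\dots).$$
The function $U(1/s,x)s^{r-1}\mathbf 1_{s>0}$ is integrable and decays exponentially. Its Fourier transform is thus analytic in a strip, and all its derivatives vanish at the origin. So $U(t,x)=0$ for all $t>0$ and $x\in B$.

Since $U(1,\cdot)$ is real analytic, it vanishes on $\mathbb R^d$. Taking Fourier transforms gives $u=0$, a contradiction. $\square$

### B.3 Proof of Lemma 3.3

Let $v(y):=u(x+\rho y)$ and $D:=A+\rho^\nu\|w\|$. We may assume $D>0$, since otherwise $u=0$ on $B(x,\rho)$. Under this change of variables,
$$A=\sup_{B(0,1)}|v|+\kappa\int_{|y|\ge1}|v(y)|\,|y|^{-d-2r}dy,$$
and $\langle\cdot,\cdot\rangle$ becomes $\rho^{-2\nu}\langle\cdot,\cdot\rangle_\rho$. The hypothesis, the Cauchy–Schwarz inequality and (1) give
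$$|\langle v,\phi v\rangle_\rho|\le D\|\phi v\|\qquad\big(\phi\in C_c^\infty(B(0,1))\big). \tag{9}$$

For $j\ge0$ put $R_j:=1-2^{-j-1}$. Choose smooth cutoffs $0\le\eta_j\le1$ that equal $1$ on $B(0,R_j)$ and are supported in $B(0,R_j+2^{-j-3})$, with derivatives of order $i$ bounded by $C_i2^{ij}$. For each fixed $q$ we then have $\int\omega^q|\hat\eta_j|\le C_q^{j+1}$. By Peetre's inequality $\omega(\xi)\le\sqrt2\,\omega(\xi-\zeta)\omega(\zeta)$ and Young's inequality, multiplication by $\eta_j$ has norm at most $C^{j+1}$ on $\mathcal H$.

Let $v_j:=\eta_jv$, so that $v_j=\eta_jv_{j+1}$. Write $\langle v_j,v_j\rangle_\rho=T_1+T_2-T_3$, where
$$T_1:=\langle\eta_jv_{j+1},v_j\rangle_\rho-\langle v_{j+1},\eta_jv_j\rangle_\rho,\qquad T_2:=\langle v,\eta_j^2v\rangle_\rho,\qquad T_3:=\langle(1-\eta_{j+1})v,\eta_j^2v\rangle_\rho.$$

*The term $T_1$.* Let $P(\xi):=(\rho^2+|\xi|^2)^r$. Up to a constant factor, $T_1$ equals
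$$\iint\big(P(\xi)-P(\zeta)\big)\,\hat\eta_j(\xi-\zeta)\,\hat v_{j+1}(\zeta)\,\overline{\hat v_j(\xi)}\,d\zeta\,d\xi.$$
Since $2r>1$, we have $|\nabla P|\le2r\omega^{2r-1}$ for all $\rho\le1$. The mean value theorem and Peetre's inequality give
$$|P(\xi)-P(\zeta)|\le C\,\omega(\xi-\zeta)^{3r}\,\omega(\zeta)^{r-1}\,\omega(\xi)^r.$$
By Young's inequality, $|T_1|\le C^{j+1}\|v_{j+1}\|_{H^{r-1}}\|v_j\|$.

*The term $T_2$.* By (9), $|T_2|\le D\|\eta_jv_j\|\le C^{j+1}D\|v_j\|$.

*The term $T_3$.* The two functions have separated supports. Applying Lemma 3.1 to mollifications of $\eta_j^2v$ gives
$$T_3=\iint((1-\eta_{j+1})v)(y)\,J_\rho(y-z)\,(\eta_j^2v)(z)\,dy\,dz.$$
This is zero if $r\in\mathbb N$. Otherwise, we use that $|y-z|\ge2^{-j-4}\max(1,|y|)$ on the support of the integrand. In both cases, $|T_3|\le C^{j+1}A^2$.

*Iteration.* We have $\|v_j\|_{L^2}\le CD$ and $\|v_j\|^2\le C(\langle v_j,v_j\rangle_\rho+\|v_j\|_{L^2}^2)$. The three estimates therefore imply
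$$\|v_j\|\le C^{j+1}\big(\|v_{j+1}\|_{H^{r-1}}+D\big).$$
Let $\vartheta:=\max(0,1-1/r)<1$. Hölder's inequality gives $\|v_{j+1}\|_{H^{r-1}}\le\|v_{j+1}\|^\vartheta\|v_{j+1}\|_{L^2}^{1-\vartheta}$. Thus the numbers $Y_j:=\log\max(1,\|v_j\|/D)$ satisfy
$$Y_j\le C(j+1)+\vartheta Y_{j+1}.$$
Since $\|v_j\|\le C^{j+1}\|v\|$, we have $Y_j=O(j)$, and hence $\vartheta^jY_j\to0$. Iterating gives $Y_0\le C\sum_{j\ge0}(j+1)\vartheta^j$, so $\|v_0\|\le CD$.

By (1), the function $\eta:=\eta_0((\cdot-x)/\rho)$ has the required properties. $\square$

### B.4 Proof of Prop. 3.4

Write $\tau:=\tau_n$, $\varepsilon:=\|g\|_B\le M$ and $Z:=\tau^{1-\beta}+\varepsilon$. Choose $w$ with $w=g$ on $B$ and $\|w\|=\varepsilon$, and put $u:=m_n-w$. Then $\|u\|_\infty\le C$, and $u$ vanishes on $X_n\cap B$. For $\phi\in C_c^\infty(B)$, the function $\phi u$ vanishes on all of $X_n$, so $\langle u+w,\phi u\rangle=0$ by (3).

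Fix $x\in B$. Let $t:=\frac12\operatorname{dist}(x,\partial B)$ and $S:=\sup_{B(x,t)}|u|$, and let $0<\rho\le t$. Splitting the tail integral in Lemma 3.3 at radius $t$ gives $A\le C(S+\kappa(\rho/t)^{2r})$. Applying (2) to $\eta u$, we obtain
$$|u(x)|\le C\sigma_n(x)\,\rho^{-\nu}\big(S+\kappa(\rho/t)^{2r}+\varepsilon\big).$$

Multiply this by $|m_n(x)|$. Since $\pi$ is bounded below on $B$, we have $|m_n(x)|\sigma_n(x)\le C\tau$. Using also $u^2\le2|u||m_n|+w^2$, we find
$$u(x)^2\le C\tau\rho^{-\nu}\big(S+\kappa(\rho/t)^{2r}+\varepsilon\big)+C\varepsilon^2.$$

Let $\bar\tau$ be a constant upper bound for all $\tau_n$, and choose $\rho:=t(\tau/\bar\tau)^{\beta/\nu}$. Then $\tau\rho^{-\nu}\le Ct^{-\nu}\tau^{1-\beta}$. If $\kappa=1$, then $2r\beta/\nu=1-\beta$, so $\kappa(\rho/t)^{2r}\le C\tau^{1-\beta}$. In both cases,
$$u(x)^2\le Ct^{-\nu}Z(S+Z). \tag{10}$$

Define $W:=\sup_{y\in B}\operatorname{dist}(y,\partial B)^\nu|u(y)|<\infty$, and note that $S\le t^{-\nu}W$. Multiplying (10) by $(2t)^{2\nu}$ and taking the supremum over $x$ gives $W^2\le CZ(W+Z)$. Hence $W\le CZ$. The assertion follows because $|m_n|\le|u|+C\varepsilon$. $\square$

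## C Appendices for Section 4

### C.1 Proof of Theorem 4.1

(i) Let $\varepsilon:=\|g\|_B$. Suppose that $n_0\le j<n$ and $x_{j+1}\in\frac12B$. By (5), Prop. 3.4 and the lower bound in Lemma 2.1,
$$\sigma_j(x_{j+1})\ge\frac{c\,\tau_j}{\tau_j^{1-\beta}+\varepsilon}\ge\frac{c}{n^{\beta\nu/d}+\varepsilon n^{\nu/d}}.$$
The ball $\frac12B$ fits in a unit cube, so Lemma A.1 gives $N_n\le n_0+C(n^\beta+\varepsilon^{d/\nu}n)$.

(ii) Here constants may depend on the run. By Prop. 3.4 and $\tau_n\to0$, the limit $m_\infty$ vanishes on $B$. Since $m_\infty(x_1)>0$, Lemma 3.2 provides a ball $B^*\subset\frac12B$ on which $Lm_\infty$ has constant sign and $|Lm_\infty|\ge c_0>0$.

Suppose that $B(x,\rho)\subset B^*$ misses $X_n$. Choose $j\in[n/2,n]$ as in Lemma 2.1. Then $\langle m_j,\varphi_{x,\rho}\rangle=0$, so
$$c_0\le|\langle m_\infty,\varphi_{x,\rho}\rangle|=\Big|\int(m_\infty-m_j)\,L\varphi_{x,\rho}\Big|\le C\tau_j^{1-\beta}\rho^{-2r}+C\|m_\infty-m_j\|.$$
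For the last inequality, split the integral at $\frac34B$. Inside, use $m_\infty=0$, Prop. 3.4 and (7). Outside, use (1) and the pointwise bound in (7).

The last term is below $c_0/2$ for large $n$. Hence $\rho\le C\tau_j^{\beta/\nu}\le Cn^{-\beta/d}$, which proves the first claim. Packing $B^*$ with balls of radius $C^*n^{-\beta/d}$ gives $N_n\ge cn^\beta$, and (i) gives the matching upper bound. $\square$

### C.2 Proof of Theorem 4.2

*(a) implies (c).* We claim that for every ball $B\subset\Omega$ there is an $n$ such that $X_n$ meets $B$ for all $g\in\mathcal G$.

Otherwise there are arbitrarily long runs that miss $B$. By Lemma 2.1, we can select from these runs posterior means $u_1,u_2,\dots$ whose maximal acquisition values tend to zero. They satisfy
$$\|u_l\|\le M,\qquad u_l(x_1)\ge\delta,\qquad\langle u_l,\phi\rangle=0\quad(\phi\in C_c^\infty(B)).$$
By the lower bound in (4), $u_l\to0$ pointwise on $B$. A weak limit point $u\in\mathcal H$ therefore has $u(x_1)\ge\delta$ and $u=Lu=0$ on $B$. This contradicts Lemma 3.2 and proves the claim.

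Every neighborhood of a point of $\Omega$ contains a ball lying in $\Omega$. The claim and (4) thus give $\sup_{g\in\mathcal G}\sigma_n(x)\to0$ for each $x\in\Omega$. Now (c) follows from (6) by dominated convergence.

*(c) implies (b) and (d).* This is immediate.

*If (a) fails, so do (b) and (d).* We use the following consequence of Assumption 3, which follows by induction on the number of steps:

$(\ast)$ If $v$ vanishes at the first $n$ points of the run on $g$, then the runs on $g$ and $g+v$ have the same first $n$ points and observations.

Choose a ball $B\subset\Omega$ of radius at most $1$ with $x_1\notin\overline B$. Take a nonnegative $g_0\in C_c^\infty$ with $g_0(x_1)=1$ and $g_0=0$ on $B$, and a strictly positive $w_0\in\mathcal H$ with $\|w_0\|=1$. For $0\le\varepsilon\le1$, the functions $g_\varepsilon:=g_0+\varepsilon w_0$ lie in a common class $\mathcal G$, and $\|g_\varepsilon\|_B\le\varepsilon$.

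Since $\beta=0$, Thm. 4.1(i) gives an integer $N_*$ such that the run on $g_\varepsilon$ has $N_n\le N_*$ whenever $\varepsilon^{d/\nu}n\le1$. Fix $N_*+1$ nonzero, nonnegative smooth functions with disjoint compact supports in $\frac12B$. Let $b>0$ be the smallest value of $\frac12\int v^2\pi$ among them.

Take first $\varepsilon=0$. One of these functions, $v$, vanishes along the entire infinite run on $g_0$. By $(\ast)$, the estimates for $g_0$ and $g_0+v$ coincide for all $n$, while the integrals differ by at least $b$. So (b) fails for one of these two $C_c^\infty$ functions.

Next, for any $n$, take $\varepsilon=n^{-\nu/d}$. One of the functions, $v$, vanishes at the first $n$ points of the run on $g_\varepsilon$. By $(\ast)$,
$$\max\{E_n(g_\varepsilon),E_n(g_\varepsilon+v)\}\ge b/2.$$
Both functions are strictly positive and lie in a class $\mathcal G(M,1)$ with $M$ independent of $n$. So (d) fails. $\square$

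### C.3 Proof of Theorem 4.3

(i) Take $g_0$ and $B$ as in Appendix C.2, and disjoint balls $B_1,B_2,\dots\subset B$. We construct increasing times $n_l$ and functions $g^{(l)}$ that vanish on $B_{l+1},B_{l+2},\dots$, starting from $g^{(0)}=g_0$.

By Thm. 4.1(i) and the pigeonhole principle, the first $n$ points of the run on $g^{(l-1)}$ miss a ball $B(x,\rho)\subset B_l$ of radius $\rho=c_ln^{-\beta/d}$, where $c_l$ is independent of $n$. Set
$$v:=2^{-l}\rho^\nu\varphi((\cdot-x)/\rho).$$
Then $\|v\|\le2^{-l}\|\varphi\|$ by (1). With constants depending on $l$,
$$b_l:=\tfrac12\int v^2\pi\asymp\rho^{2r}\asymp n^{-p_*}.$$
Choose $n=n_l>n_{l-1}$ so large that $b_l\ge n_l^{-p_*-1/l}$ and, if $l\ge2$, $b_l\le b_{l-1}/5$. By $(\ast)$, one of $g^{(l-1)}$ and $g^{(l-1)}+v$ has error at least $b_l/2$ at time $n_l$. Call it $g^{(l)}$.

The functions $g^{(l)}$ converge in $\mathcal H$ to a nonnegative $g$. The bumps added after stage $l$ vanish at the first $n_l$ points, and they change the integral by at most $\sum_{i>l}b_i\le b_l/4$. Therefore
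$$E_{n_l}(g)\ge b_l/4\ge\tfrac14\,n_l^{-p_*-1/l},$$
which proves (i).

(ii) Let $n$ be large. Choose $j\le n$ with $\tau_j\le Cn^{-\nu/d}$, and put
$$u:=m_j,\qquad\theta:=n^{-\nu/(4d)},\qquad\rho:=\theta^{1/(4r)},\qquad R:=c_1\sqrt{\log n}.$$
Here $c_1>0$ is so small that $\pi\ge c\theta^2$ on $B(x_1,R)$. On that ball we then have $|u|\sigma_j\le C\theta^2$. Since $g\ge0$, (3) shows that the negative part of $u$ satisfies $u_-\le M\sigma_j$. Hence
$$u_-\le C\theta\quad\text{on }B(x_1,R). \tag{11}$$

Suppose that $|x-x_1|\le R/8$ and that $B(x,\rho)$ misses $X_j$. On $B(x,\rho/2)$, (4) gives $\sigma_j\ge c\rho^\nu\ge c\theta$, so
$$|u|\le C\theta\quad\text{on }B(x,\rho/2). \tag{12}$$

Let $\psi:=\operatorname{sign}(\Gamma(-r))\,L\varphi_{x,\rho}$. Evaluating the integral that defines $J$ gives $|J(y)|=c|y|^{-r-d/2}K_{r+d/2}(|y|)$, where $K_{r+d/2}$ is the modified Bessel function. By Lemma 3.1 and the standard asymptotics of this function,
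$$\psi(y)\ge ce^{-2|y-x|}\ \text{ for }|y-x|\ge\rho/2,\qquad\psi(y)\le Ce^{-|y-x|}\ \text{ for }|y-x|\ge1.$$
For large $n$ we have $\rho\le\rho_0$, and (3) yields
$$0=\int u\psi\ \ge\ ce^{-R/4}-C\theta\rho^{-2r}-Ce^{-R/2}.$$
The first term comes from (8) on $B(x_1,\rho_0)\setminus B(x,\rho/2)$, which has at least half the volume of $B(x_1,\rho_0)$. The second bounds all negative contributions from $B(x_1,R)$, by (7), (11) and (12). The third bounds the contribution from outside $B(x_1,R)$, where $|y-x|\ge7R/8$.

Now $\theta\rho^{-2r}=\theta^{1/2}$ is a negative power of $n$, whereas $e^{-R/4}$ decays more slowly than every such power. The right-hand side is therefore positive for large $n$, uniformly in $g\in\mathcal G$. This is a contradiction.

Thus every point of $B(x_1,R/8)$ is within distance $\rho$ of $X_n$. By (4), (6) and the Gaussian tail bound,
$$E_n(g)\le C\rho^\lambda+Ce^{-cR^2},$$
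and both terms are negative powers of $n$. $\square$
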